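# When does the gradient descent akin method find local solutions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent akin method follows central paths of the logarithmic barrier using normalized gradients and one parameter $\zeta<1$. It was proposed with the assertion that its end points satisfy second-order optimality conditions as $\zeta\to1^-$. We decide this assertion for the nonlinear flow with any number of constraints. It is false as stated: for a quadratic problem in the plane, an open set of initial points leads to the worst point of the boundary. It is true for an open dense set of objectives and almost every initial point, if the barrier has only nondegenerate minima as critical points. The trajectories then converge to a unique curve that switches central paths finitely often. Small random displacements of size $\sigma$ make the assertion true for all problems with nondegenerate KKT points if and only if $(1-\zeta)\log(1/\sigma)\to0$. In both positive cases the method identifies the active set exactly and stops within $O(1-\zeta)$ of a strict local minimizer.

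## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge2$, and no convexity is assumed. Chen, Chen and Bletzinger [1] proposed to solve it by integrating

$$\dot x=v(x):=-n_f-\zeta n_\Phi,\qquad n_f=\frac{\nabla f}{|\nabla f|},\quad n_\Phi=\frac{\nabla\Phi}{|\nabla\Phi|},\quad \Phi=-\sum_i\log(-g_i), \tag{2}$$

until the trajectory meets the boundary at a point $x^\sharp$.

For one constraint, they prove that $x^\sharp$ is nearly a KKT point when $\zeta$ is close to 1. They also linearize (2) on a central path, which attracts under a *relative convex condition* and repels when the corresponding matrix has a negative eigenvalue. From this they infer that the trajectory changes paths when necessary and ends at a local solution [1, Sections 2.3 and 6].

The linearization cannot decide this question. A trajectory reaches a repelling part of a path only after a long period of attraction, a change of paths is a global event, and with several constraints the field is singular at the end point. We treat all three effects.

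### 1.1 Main results

Let $\Omega$ be the feasible set and $\Omega_-=\{x:g_i(x)<0\text{ for all }i\}$. The initial point is $x_0\in\Omega_-$, and we add a constant to $f$ so that $f(x_0)<0$. Put $K=\Omega\cap\{f\le0\}$ and $K_-=K\cap\Omega_-$. We assume:

- **(A1)** $f$ is coercive.
- **(A2)** $\nabla f\ne0$ on $K$.
- **(A3)** The gradients of the active constraints are linearly independent at each point of $K$.
- **(A4)** $f$ and the $g_i$ are $C^\infty$.

The KKT points in $K$ form a compact set $Z\subset\partial\Omega$. At such a point, the *reduced Hessian* is the Hessian of the Lagrangian restricted to the common tangent space of the active constraints. The point is a *strict saddle* if this form has a negative eigenvalue. It is *nondegenerate* if the form is nonsingular and all active multipliers are positive. A nondegenerate KKT point is isolated in $Z$, and is either a strict saddle or a strict local minimizer.

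Write $\epsilon=1-\zeta$. Along with (2) we study a *perturbed method*, which at the times $j=1,2,\dots$ makes the displacement

$$x\mapsto x+\sigma s(x)\xi_j,\qquad s(x)=\min\{1,-g_1(x),\dots,-g_m(x)\},\qquad 0\le\sigma\le\epsilon^2. \tag{3}$$

The $\xi_j$ are independent and uniform in the unit ball. The original method is the case $\sigma=0$.

We prove four results.

1. **The assertion fails in general.** From an open set of initial points, $x^\sharp$ can converge exponentially fast to a nondegenerate strict saddle (Theorem 1).
2. **The active set is identified exactly.** A trajectory that ends near a nondegenerate minimizer $x^*$ meets all constraints active at $x^*$ simultaneously, and $|x^\sharp-x^*|=O(\epsilon)$. At a vertex, $x^\sharp=x^*$ for every small $\epsilon>0$ (Theorem 2).
3. **The assertion holds generically.** Suppose that the critical points of $\Phi$ in $K$ are nondegenerate minima. For an open dense set of objectives and almost every $x_0$, the trajectories of (2) converge to one curve, which ends at a nondegenerate minimizer (Theorems 3 and 4).
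4. **The randomness needed is determined exactly.** The perturbed method finds local minimizers of all problems with nondegenerate KKT points if and only if $\epsilon\log(1/\sigma)\to0$ (Theorem 5 and Corollary 1). Theorem 5 also covers degenerate strict saddles.

### 1.2 Organization of paper

Section 2 discusses earlier work, and Section 3 gives the counterexample. Sections 4 and 5 contain the global and local estimates. They are applied to generic objectives in Section 6 and to the perturbed method in Section 7. Section 8 concludes.

## 2 Related works

### 2.1 Gradient descent and saddle points

Unconstrained gradient descent avoids strict saddles from almost every initial point [2]. Projected gradient descent need not do so; the example in [3] has a zero multiplier. The saddle in Theorem 1 is nondegenerate, so the cause of failure is different. In Section 7 we use the coupling idea of Jin et al. [4], which shows that the set of points failing to escape a saddle is thin.

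### 2.2 Dynamical systems approaches

System (2) has a slow and a fast time scale. Its closest relative is the equation $\epsilon\dot u=-\nabla_u\mathcal E(t,u)$ with a smooth energy. Zanini [5] describes the limit of this equation by branches of minimizers joined by heteroclinic orbits, assuming transversality and that each orbit ends at a nondegenerate minimizer. Genericity of transversality is proved in [6]. Section 6 follows this picture, and its perturbation of connecting orbits is in the spirit of Smale [7]. In (2), however, no slow variable is prescribed and the field is singular on the boundary. We also prove that the condition on the ends of the orbits is generic.

The mechanism behind Theorem 1 is delayed loss of stability [8, 9]. Berglund and Gentz [10] study its suppression by noise at a scalar pitchfork. Theorem 5 needs no assumption on the bifurcations encountered.

We use two standard facts about a zero $p$ of a smooth vector field.

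- **Center-stable manifold** [11, Theorem III.7]. If the linearization has an eigenvalue with positive real part, the points whose forward orbits stay in a small neighborhood of $p$ lie in a $C^1$ submanifold of positive codimension.
- **Reduction** [12, Chapter 5]. Otherwise, for each finite $k$, there are $C^k$ coordinates near $p$ in which the system is $\dot z=G(z)$, $\dot y=M(z,y)y$. The matrix $DG(0)$ carries the eigenvalues on the imaginary axis, and $M(0,0)$ those with negative real part.

### 2.3 Interior-point methods

The local theory of barrier minimizers is classical [13]. So is the generic nondegeneracy of KKT points [14]. Generic singularities of solution paths, and algorithms that jump between paths, are treated in [15]. Hinder and Ye [16] reach approximate second-order points by solving trust-region subproblems with the barrier Hessian. Our question is what the first-order system (2) selects by itself.

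## 3 Preliminary studies

### 3.1 Conventions and basic identities

At a critical point of $\Phi$, we allow $n_\Phi$ to be any vector of norm at most one. A trajectory is any absolutely continuous solution of the resulting inclusion. Solutions exist because the right-hand side is upper semicontinuous with compact convex values [17]. In the perturbed method, choices among solutions must be measurable and independent of future $\xi_j$.

Throughout, $\epsilon>0$ is sufficiently small. Constants $c,C>0$ may depend on the problem, on $x_0$ and on chosen neighborhoods. They do not depend on $\epsilon$, $\sigma$ or the $\xi_j$. Sections 3–5 apply to every realization of (3).

Put $\delta^2=2(1+n_f\cdot n_\Phi)$. Between displacements,

$$\dot f=-|\nabla f|\Big(\epsilon+\frac{\zeta\delta^2}2\Big),\qquad \dot\Phi=|\nabla\Phi|\Big(\epsilon-\frac{\delta^2}2\Big),\qquad |v|^2\le\epsilon^2+\zeta\delta^2. \tag{4}$$

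The last relation is an equality where $\nabla\Phi\ne0$. In particular, on $K$,

$$|v|\le2,\qquad \dot f\le-c(\epsilon+|v|^2). \tag{5}$$

A displacement multiplies each $g_i$ by $1+O(\sigma)$ and changes $f$ and $\Phi$ by $O(\sigma)$. Since $\sigma\le\epsilon^2$, the trajectory remains in $K_-$ throughout its lifetime $T$.

Call $-\int\nabla f\cdot v\,dt$ the *descent* of a piece of trajectory. By (5),

$$T\le C/\epsilon,\qquad \text{total descent}\le C,\qquad \int_0^T|v|^2dt\le C. \tag{6}$$

All displacements together change $f$ by $O(\epsilon)$. The speed is bounded, so $x^\sharp=\lim_{t\to T}x(t)$ exists. It lies on $\partial\Omega$, since otherwise the solution could be continued.

### 3.2 An analytical 2D counterexample

For $\beta\in[\frac14,\frac12)$, consider, up to an additive constant in $f$,

$$f(x)=\tfrac12\big((1+\beta)x_1^2+(x_2+\tfrac12)^2\big),\qquad g(x)=1-|x|^2. \tag{7}$$

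This problem satisfies our assumptions and those of [1]. In the coordinates $x=r(\sin\varphi,\cos\varphi)$,

$$\partial_\varphi f=r\sin\varphi\,(\beta r\cos\varphi-\tfrac12).$$

There are two KKT points, both nondegenerate. The point $(0,-1)$ is the only local minimizer. The point $(0,1)$ maximizes $f$ on the boundary.

**Theorem 1.** *Let $|x_0|\ge5$, and let the second coordinate of $x_0$ exceed 2. For problem (7) with $\sigma=0$,*

$$|x^\sharp-(0,1)|\le Ce^{-c/\epsilon}.$$

*For every $\kappa>0$ there is a $\beta$ for which this bound also holds whenever $\sigma\le e^{-\kappa/\epsilon}$.*

*Proof.* Here $n_\Phi=-x/|x|$, so

$$\dot r=\zeta-\frac{\partial_rf}{|\nabla f|}\ge-\epsilon,\qquad \dot\varphi=-\frac{\sin\varphi\,(\beta r\cos\varphi-\frac12)}{r|\nabla f|}.$$

For small $\varphi$, uniformly on $K$, this becomes

$$\dot r=-\epsilon+O(\varphi^2),\qquad \dot\varphi=-\big(I'(r)+O(\varphi^2)\big)\varphi,\qquad I(r)=(1+\beta)\log\frac{2r+1}3-\log r. \tag{8}$$

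The function $I$ vanishes at 1, decreases up to $1/(2\beta)\le2$, and increases afterwards. Also $I(5)>0$, because $(11/3)^5>5^4$. Put $\kappa_\beta=-I(1/(2\beta))$. This tends to zero as $\beta\to\frac12$. For the second statement, choose $\beta$ with $\kappa_\beta<\kappa$.

Let $(r_0,\varphi_0)$ be the initial values. Choose $\eta>0$ so small that

$$|\varphi_0|+\eta<\pi/2,\qquad (r_0-2\eta)\cos(|\varphi_0|+\eta)>2,\qquad I(r_0-2\eta)>0.$$

Up to the time $t_1=\eta/\epsilon$ we have $r\ge r_0-2\eta$. During this period, $|\varphi|$ decays at a fixed exponential rate as long as $|\varphi|\le|\varphi_0|+\eta$, and each displacement adds $O(\sigma)$. So this bound on $|\varphi|$ persists, and

$$|\varphi(t_1)|\le C(e^{-c/\epsilon}+\sigma).$$

After $t_1$, and as long as $|\varphi|\le\epsilon$, (6) and (8) give $r(t)=r(t_1)-\epsilon(t-t_1)+O(\epsilon)$. The amplification factor of the $\varphi$-equation between times $t'<t$ is therefore at most

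$$C\exp\frac{I(r(t))-I(r(t'))}{\epsilon}.$$

For $t'=t_1$ this is bounded, because $I\le I(r(t_1))$ on $[1,r(t_1)]$. For any $t'$ it is at most $Ce^{\kappa_\beta/\epsilon}$. Summing over the displacements gives

$$|\varphi(t)|\le C|\varphi(t_1)|+C\epsilon^{-1}\sigma e^{\kappa_\beta/\epsilon}\le Ce^{-c/\epsilon}.$$

Thus $|\varphi|$ never reaches $\epsilon$, and the estimate holds until $r=1$. ∎

*Remark 1.* The bad initial points fill a half-plane except for a bounded set. Random initialization therefore does not repair the method, and increasing $\zeta$ brings it closer to the wrong point.

## 4 Global behavior

Put $\rho=1/|\nabla\Phi|$ and $w_i=\rho/(-g_i)$. Assumption (A3) implies that $|\nabla\Phi|$ is comparable to $1/s$ near $K\cap\partial\Omega$. In that region,

$$cs\le\rho\le Cs,\qquad 0<w_i\le C,\qquad n_\Phi=\sum_iw_i\nabla g_i. \tag{9}$$

Consequently, a boundary limit of points of $K_-$ at which $\delta\to0$ is a KKT point.

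**Definition 1.** A point of $K_-$ is *central* if $\nabla\Phi+\nu\nabla f=0$ for some $\nu\ge0$. It is a *center* if $\nu=0$. The set of central points is denoted by $\mathcal C$.

**Lemma 1.** *There are numbers $0\le w_i^\sharp\le C$, zero for constraints inactive at $x^\sharp$, such that*

$$\Big|n_f(x^\sharp)+\sum_iw_i^\sharp\nabla g_i(x^\sharp)\Big|\le\sqrt{2\epsilon}.$$

*Hence $\operatorname{dist}(x^\sharp,Z)\to0$ as $\epsilon\to0$, uniformly over realizations.*

*Proof.* Since $\Phi\to\infty$, there are times tending to $T$ at which $\dot\Phi>0$. At these times $\delta^2<2\epsilon$ by (4). Pass to a subsequential limit in (9). The last statement follows by compactness. ∎

The next lemma lets us study the choice of end point in a region where (2) has no boundary singularity.

**Lemma 2.** *Let $Z_0\subset Z$ be compact and $0<r<1$. Suppose that*

$$N=\{x\in K:\operatorname{dist}(x,Z_0)\le2r\}$$

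*meets $Z$ only in $Z_0$. There is a compact set $Q\subset N\cap\Omega_-$, independent of $\epsilon$ and $\sigma$, with the following property. Every trajectory from $x_0$ with $\operatorname{dist}(x^\sharp,Z_0)<r$ lies in $Q$ during some interval $[t_1,t_1+c/\epsilon]$ and lies in $N$ from $t_1$ on.*

*Proof.* The shell $\{x\in K:r\le\operatorname{dist}(x,Z_0)\le2r\}$ contains no KKT point. So there are $M_0$ and $\delta_0>0$ such that (9) holds and $\delta\ge\delta_0$ on the part of the shell where $\Phi\ge M_0$. The function $e^{-\Phi/m}$ is the geometric mean of the numbers $-g_i$, and hence is at least $s$. On that part of the shell, (4) and (9) give

$$\frac d{dt}e^{-\Phi/m}\ge\frac{s}{m\rho}\Big(\frac{\delta_0^2}2-\epsilon\Big)\ge c.$$

Suppose that the trajectory is at some time outside $N$. After its last entry into $N$, it stays in the shell for a time of at least $r/4$, since its speed is at most 2. This period contains an interval of length $r/8$ without displacement. On that interval, either $\Phi$ falls below $M_0$ or $e^{-\Phi/m}$ grows by at least $cr/8$.

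In both cases there is a time $t_1$, after the last entry, at which $\Phi\le M$ for a fixed $M\ge\Phi(x_0)$. If the trajectory always lies in $N$, take $t_1=0$.

Put $Q=N\cap\{\Phi\le M+1\}$. On $Q$ we have $\dot\Phi\le C\epsilon$, and a displacement adds $O(\epsilon^2)$. Leaving $Q$ therefore takes a time of at least $c/\epsilon$. ∎

**Lemma 3.** *Let $Q\subset K_-$ be compact. Suppose that each level set of $f$ contains at most countably many points of $\mathcal C\cap Q$. For every $\eta>0$ there is $\theta>0$ such that, for small $\epsilon$, every piece of trajectory in $Q$ of diameter at least $\eta$ has descent at least $\theta$.*

*Proof.* Otherwise there is a sequence of such pieces with $\epsilon\to0$ and descent tending to zero. Along a subsequence, their closures converge in the Hausdorff metric. The limit has diameter at least $\eta$ and lies in one level set of $f$. It is connected, since the sizes of the displacements tend to zero. It is therefore uncountable and contains a noncentral point.

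On a small ball around that point, $\delta$ is bounded below. The pieces come arbitrarily close to the point and also have points outside the ball, so the time they spend in the ball is bounded below. By (4), so is their descent. This is a contradiction. ∎

## 5 Local convergence analysis

Let $P_f$ and $P_\Phi$ be the orthogonal projectors onto $n_f^\perp$ and $n_\Phi^\perp$. At a central point other than a center they coincide, and we write $P$ for both. Put

$$H=\frac{\nabla^2f}{|\nabla f|}+\frac{\nabla^2\Phi}{|\nabla\Phi|},\qquad \tilde C=PH|_{n_f^\perp}.$$

The relative convex condition of [1] is $\tilde C\succ0$.

Near a boundary point with active set $A$, let $E(x)=\{\nabla g_i(x):i\in A\}^\perp$. Since $w_i=O(\rho)$ for $i\notin A$, the component of $n_\Phi$ in $E(x)$ is $O(\rho)$. Moreover,

$$H=B+\frac S\rho,\qquad B=\frac{\nabla^2f}{|\nabla f|}+\sum_{i\in A}w_i\nabla^2g_i+O(\rho),\qquad S=\sum_{i\in A}w_i^2\nabla g_i\nabla g_i^T. \tag{10}$$

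**Lemma 4.** *Let $f_k\to f$ in $C^2$, and let central points $x_k$ for $f_k$ converge to $x^*\in K\cap\partial\Omega$. Then $x^*\in Z$. Let $e_1\le\dots\le e_d$ be the eigenvalues of its reduced Hessian divided by $|\nabla f(x^*)|$.*

*(i) For $j\le d$, the $j$-th smallest eigenvalue of $\tilde C(x_k)$ has upper limit at most $e_j$.*

*(ii) If all active multipliers are positive, that eigenvalue converges to $e_j$, and the remaining eigenvalues tend to $+\infty$.*

*Proof.* By (9) and (A3), $x^*$ is a KKT point and $w_i\to\lambda_i/|\nabla f(x^*)|$, where $\lambda$ is its multiplier. Thus $B$ tends to the Hessian of the Lagrangian divided by $|\nabla f(x^*)|$.

For a unit vector $u\in E(x_k)$ we have $Pu=u+O(\rho)$ and $Su=0$. Hence $(Pu)^TS(Pu)/\rho=O(\rho)$, and the min–max principle gives (i).

In case (ii), $S$ is uniformly positive definite on $E(x_k)^\perp$. Unit vectors on which the form $H$ stays bounded above must therefore approach $E(x^*)$. Suppose that the $j$-th eigenvalue has a finite subsequential limit $\ell$. The spans of the first $j$ eigenvectors then subconverge to a $j$-dimensional subspace of $E(x^*)$. Since $S\succeq0$, the limit of $B$ is at most $\ell$ on its unit vectors. So $j\le d$ and $e_j\le\ell$. The eigenvalues are bounded below, and (ii) follows. ∎

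**Theorem 2.** *Let $x^*\in Z$ be a nondegenerate minimizer with active set $A$. There is $r>0$ such that, for small $\epsilon$, every trajectory from $x_0$ with $|x^\sharp-x^*|<r$ satisfies*

$$\{i:g_i(x^\sharp)=0\}=A,\qquad |x^\sharp-x^*|\le C\epsilon,\qquad f(x^\sharp)-f(x^*)\le C\epsilon^2.$$

*If $|A|=n$, then $x^\sharp=x^*$.*

*Proof.* For small $r$, only constraints in $A$ can be active at $x^\sharp$. Lemma 1 and (A3) give

$$w_i^\sharp=\lambda_i/|\nabla f(x^*)|+O(r+\sqrt\epsilon)>0,\qquad i\in A.$$

So all of them are active. This also settles the case $|A|=n$.

For the rate, we show that the speed becomes $O(\epsilon)$ and remains so up to the boundary. Let $\Pi$ be the orthogonal projector onto $E(x)$, and put $y=\Pi v$ and $z=v-y$. Suppose that $|x-x^*|\le2r$ and $|v|\le\eta$, with $r$ and $\eta$ small. Then $\epsilon\le\eta$ and

$$\rho=O(r),\qquad \Pi n_\Phi=O(\rho),\qquad \Pi n_f=O(r+\eta),\qquad w_i=\frac{\lambda_i}{|\nabla f(x^*)|}+O(r+\eta).$$

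Thus $B$ is uniformly positive definite on $E$, and $S$ is uniformly positive definite on $E^\perp$. Differentiating (2) gives

$$\dot v=-P_f\frac{\nabla^2f}{|\nabla f|}v-\zeta P_\Phi\Big(B-\frac{\nabla^2f}{|\nabla f|}\Big)v-\frac\zeta\rho P_\Phi Sz.$$

Since $\Pi S=0$, we have $\Pi P_\Phi S=-(\Pi n_\Phi)n_\Phi^TS=O(\rho)$. Also $\dot\Pi=O(|v|)$. Hence

$$\dot y=-\Pi By+O(|z|)+O((r+\eta)|v|),$$

$$z\cdot\dot z=-\frac\zeta\rho\big(z^TSz-(n_\Phi\cdot z)\,n_\Phi^TSz\big)+O(|v||z|).$$

By (4), $n_\Phi\cdot z=\epsilon-\delta^2/2+O(\rho|y|)$. Therefore there are $b,C_0>0$, independent of small $r$ and $\eta$, such that

$$\frac d{dt}|y|\le-2b|y|+C_0|z|,\qquad \frac d{dt}|z|\le-\frac{b|z|-C_0(\epsilon+|v|^2)}\rho+C_0|v|. \tag{11}$$

Put $\Lambda=\max\{1,C_0/b\}$, $C_1=4C_0\Lambda/b$ and $V=\max\{|y|,\Lambda|z|\}$. Then $|v|\le2V$. Suppose that $C_1\epsilon\le V\le\eta/2$. If $V=|y|$, the first inequality gives $\frac d{dt}|y|\le-bV$. If $V=\Lambda|z|$, the second gives

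$$\Lambda\frac d{dt}|z|\le-\frac{bV}{2\rho}+2C_0\Lambda V\le-bV,$$

once $\eta$ and $r$ are small enough. Thus $(V-C_1\epsilon)_+$ decays at rate $b$ while $V\le\eta/2$. A displacement changes $V$ by $O(\sigma)$, because $|Dv|\le C/s$.

Apply Lemma 2 with $Z_0=\{x^*\}$. By (6), we have $V=O(\sqrt\epsilon)$ at some time in the first half of $[t_1,t_1+c/\epsilon]$. From then on the estimates above apply. After a further time $O(\log(1/\epsilon))$, which is still within that interval, $V\le C\epsilon$. This bound persists until $T$.

Finally, $\Pi n_f=-y+O(\rho)$ and $\rho\to0$ as $t\to T$. The gradient of $f$ on the active manifold is therefore $O(\epsilon)$ at $x^\sharp$. Since $x^*$ is a nondegenerate critical point of $f$ on this manifold, both estimates follow. ∎

*Remark 2.* The angle estimate of [1] gives only $|x^\sharp-x^*|=O(\sqrt\epsilon)$. Theorem 2 and (6) give an objective error $O(\epsilon^2)$ in time $O(1/\epsilon)$.

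## 6 Switching between central paths

In this section $\sigma=0$, and we add one assumption.

- **(A5)** $\nabla^2\Phi\succ0$ at every center.

It holds if $\Omega$ is a bounded polytope given by linear constraints. It is vacuous for one constraint with $\nabla g\ne0$, the setting of the global analysis in [1].

### 6.1 The limiting field

Let $X=-n_f-n_\Phi$, defined away from the centers. An *orbit* is an orbit of $X$. By (4), both $f$ and $\Phi$ decrease strictly along nonconstant orbits. At a zero of $X$ we have $DX=-PH$, whose eigenvalues are 0 and those of $-\tilde C$. Consider the following conditions.

- **(G1)** All points of $Z$ are nondegenerate.
- **(G2)** At every zero of $X$ in $K_-$, the matrix $PH$ has rank $n-1$. On the resulting curve of zeros, the critical points of $f$ in $K_-$ are nondegenerate.

The rank condition does give a smooth curve: near a zero $p$, the equation $X=0$ is equivalent to $P(p)X=0$. The tangent of the curve is $\ker PH$. So the critical points in (G2) are exactly the points where $\tilde C$ is singular, and there its kernel is one-dimensional.

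**Definition 2.** These critical points are *folds*. A fold is a *switching point* if $\tilde C\succeq0$ and $f$ has a local minimum there along the curve. A central point is *stable* if it is a center or satisfies $\tilde C\succ0$.

**Lemma 5.** *Assume (G1) and (G2).*

*(i) No nonconstant orbit leaves a stable point $p$. Near $p$, the set $\mathcal C\cap\{f\le f(p)\}$ is an arc parametrized by $f$. All central points near $p$ are stable, and orbits starting sufficiently near $p$ stay near it. The last two statements persist under $C^2$-small changes of $f$.*

*(ii) There are finitely many folds. Each level set of $f$ contains at most countably many central points. Every orbit in $K_-$ tends to a central point, possibly reaching a center in finite time.*

*(iii) Exactly one nonconstant orbit leaves each switching point.*

*(iv) The set $\mathcal B$ of points in $\Omega_-\cap\{f<0\}$ whose orbits end at stable points is open and has full measure.*

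*Proof.* (i) The function $\psi=\max\{f-f(p),\Phi-\Phi(p)\}$ has a strict local minimum at $p$. At a center this follows from (A5). Otherwise, a limiting direction $u$ of points with $\psi\le0$ would be orthogonal to $n_f$. Taylor expansion of $f/|\nabla f(p)|+\Phi/|\nabla\Phi(p)|$ would then give $u^THu\le0$, contrary to $\tilde C\succ0$.

Since $\psi$ decreases along orbits, none leaves $p$ and nearby orbits are trapped. A small change of $f$ changes $\psi$ uniformly little, so the trapping persists.

If $\tilde C\succ0$, the statements on $\mathcal C$ follow from continuity and the implicit function theorem. At a center, solve $\nabla\Phi+\nu\nabla f=0$ for $x(\nu)$. At $\nu=0$,

$$\frac d{d\nu}f(x(\nu))=-\nabla f^T(\nabla^2\Phi)^{-1}\nabla f<0.$$

For small $\nu>0$, the matrix $H=(\nabla^2\Phi+\nu\nabla^2f)/|\nabla\Phi|$ is positive definite, also for nearby objectives.

(ii) Folds cannot accumulate at a zero of $X$ by (G2), at a center by (i), or on $\partial\Omega$ by Lemma 4. Hence they are finite in number. By (G2) and (i), central points are isolated within each level set.

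A forward orbit stays in a compact subset of $K_-$. If it accumulates at a center, it converges to it, because $\Phi$ decreases. Otherwise its limit set is a connected set of zeros of $X$ in one level set, and so is a point.

(iii) Let $p$ be any fold with $\tilde C\succeq0$. The matrix $DX(p)$ has a nontrivial Jordan block of size two at zero, and its other eigenvalues are negative. Apply the reduction theorem. The surface $\Sigma=\{y=0\}$ contains all nearby zeros and, locally, all orbits leaving $p$. Its tangent plane is not contained in $n_f^\perp$, since $\tilde C$ is symmetric with a one-dimensional kernel.

We may therefore use coordinates $(u,\phi)$ on $\Sigma$, centered at $p$, with $\phi=f-f(p)$. The zeros form a graph $\phi=k(u)$ with $k(0)=k'(0)=0$ and $k''(0)\ne0$. Thus on $\Sigma$,

$$X=(\phi-k(u))Y,$$

and $Y(p)\ne0$ because the Jordan block is nontrivial. The identity $\nabla f\cdot X=-\frac12|\nabla f||X|^2$ gives

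$$\nabla f\cdot Y=-\tfrac12|\nabla f||Y|^2(\phi-k(u)).$$

Parametrize the integral curve of $Y$ through $p$ by $t$. Along it, $\phi'(0)=0$, so $u'(0)\ne0$ and $\phi-k(u)=O(t^2)$. The last identity then gives $\phi=O(t^3)$. Hence $\phi-k(u)$ has the same nonzero sign on both sides of $p$. One half of the curve is an orbit entering $p$, and the other is the unique orbit leaving it.

(iv) Openness follows from (i). At a fold with $\tilde C\succeq0$, the proof of (iii) shows that the points converging locally to the fold lie in the product of a curve with $\mathbb R^{n-2}$. This is a null set. At every other nonstable central point, $DX$ has a positive eigenvalue. Cover these points by countably many neighborhoods given by the center-stable manifold theorem. The complement of $\mathcal B$ then lies in countably many flow preimages of null sets. ∎

Our last condition is:

- **(G3)** The orbit leaving each switching point ends at a stable point.

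### 6.2 Convergence of the trajectories

**Theorem 3.** *Assume (A1)–(A5) and (G1)–(G3), and let $x_0\in\mathcal B$. As $\zeta\to1^-$, the trajectories converge in the Hausdorff metric to a curve $\Gamma$ made of finitely many orbits and arcs of stable central points. The curve ends at a nondegenerate minimizer $x^*$, and $x^\sharp$ satisfies the conclusions of Theorem 2.*

*Proof.* We first construct $\Gamma$. Follow the orbit of $x_0$ to its stable end point. Then follow the maximal arc of stable points in the direction of decreasing $f$. The limit set of this arc is connected, lies in one level set, and consists of central points and KKT points. It is countable, and hence a single point.

If this point is interior, it is not stable by maximality. It has $\tilde C\succeq0$ and is approached from higher values of $f$, so it is a switching point. Follow the orbit leaving it, and repeat using (G3).

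No switching point is used twice, so an arc eventually ends on $\partial\Omega$. By Lemma 4 and (G1), its end point $x^*$ is a nondegenerate minimizer. Parametrize the whole curve so that $f(\Gamma(a))=a$.

We claim that $\Gamma$ has the following uniqueness property. Let $\tilde\Gamma$ be a continuous curve in $K_-$ that starts at $x_0$, is parametrized by decreasing values of $f$, and follows orbits wherever it is outside $\mathcal C$. Then $\tilde\Gamma=\Gamma$ on their common range of levels.

Indeed, suppose that the two curves agree down to a point $p$. They agree slightly further in each of the three possible cases.

- If $p\notin\mathcal C$, this is uniqueness for the differential equation.
- If $p$ is stable, any excursion from $\mathcal C$ just after $p$ would be an orbit leaving a nearby central point. Lemma 5(i) excludes this, so both curves follow the same arc.
- If $p$ is a switching point, no nearby central point has a lower value of $f$. Both curves follow the unique orbit leaving $p$.

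Now fix $\bar a\in(f(x^*),f(x_0))$, and let $M$ exceed the maximum of $\Phi$ on $\Gamma([\bar a,f(x_0)])$. Stop each trajectory when $f=\bar a$ or $\Phi=M$. Parametrize it by $f$ and extend it constantly beyond the stopping point.

By Lemma 3, every sequence of these curves with $\epsilon\to0$ is equicontinuous. Away from $\mathcal C$ they solve $dx/da=v/(\nabla f\cdot v)$, whose right-hand side converges locally uniformly to $X/(\nabla f\cdot X)$. Every subsequential limit therefore agrees with $\Gamma$ down to the limiting stopping level. Since $\Phi<M$ on that part of $\Gamma$, the trajectories stop at $f=\bar a$ for small $\epsilon$. They converge uniformly to $\Gamma$ on $[\bar a,f(x_0)]$.

Finally, take a small ball around $x^*$. Choose $\bar a$ below the values of $f$ on the feasible part of its boundary, and so that $\Gamma([f(x^*),\bar a])$ lies inside the ball. Since $f$ decreases, the rest of each trajectory stays in the ball. This proves convergence, and Theorem 2 applies. ∎

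### 6.3 Genericity

**Theorem 4.** *Fix the constraints. Among the objectives satisfying (A1)–(A5), those satisfying (G1)–(G3) form an open set in the uniform $C^3$ topology. They are dense under compactly supported, $C^\infty$-small perturbations.*

*Proof.* By compactness, (A1)–(A5) persist under small perturbations.

*Openness.* Let $f$ satisfy (G1)–(G3), and let $f_k\to f$ in $C^3$. KKT points of $f_k$ accumulate only at those of $f$. Positivity of the multipliers forces the active sets to agree eventually, and (G1) follows.

By Lemmas 4 and 5(i), zeros of the perturbed field with singular $\tilde C$ accumulate only at folds of $f$. Near a fold, the rank condition persists and the curves of zeros converge in $C^2$. This gives (G2).

For (G3), let switching points $p_k$ of $f_k$ converge to $p$, which is a switching point of $f$. Take a small closed ball around $p$ in which $p$ is the only central point with $f\le f(p)$. For large $k$, the same holds for $p_k$ and $f_k$. The orbit leaving $p_k$ must therefore leave the ball, at a first point $q_k$.

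Let $q$ be a limit point of the $q_k$. Its backward orbit remains in the ball and in $\{f\le f(p)\}$, so it tends to $p$. By (G3), its forward orbit ends at a stable point. Continuous dependence and Lemma 5(i) give the same conclusion for $q_k$ along the subsequence. Note that this argument treats each switching point separately.

*Density of (G1) and (G2).* Add to $f$ a small polynomial of degree at most three, multiplied by a cutoff equal to 1 near $K$. We show that almost every such polynomial works.

For (G1), fix the nonlinear part of the polynomial. For each active set $A$, apply Sard's theorem to

$$(x,\lambda)\mapsto-\nabla f(x)-\sum_{i\in A}\lambda_i\nabla g_i(x)$$

on the $n$-dimensional manifold $\{g_i=0,\ i\in A\}\times\mathbb R^A$, with $x$ near $K$. A regular value, used as the linear coefficient, makes the reduced Hessians nonsingular. The sets $\{\lambda_i=0\}$ have null images.

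For (G2), let $f$ include the polynomial and write $L=f+\mu\Phi$. Failure of the rank condition means that

$$\nabla L=0,\qquad \nabla^2L\,\tau=0$$

for some $\mu>0$ and some unit vector $\tau\perp\nabla\Phi$. These are $2n$ independent affine conditions on the polynomial, whereas $(x,\mu,\tau)$ ranges over a manifold of dimension $2n-1$. The polynomials concerned thus form a null set.

At a fold, let the curve of zeros have unit tangent $\tau$. Differentiate $\nabla L=0$ twice along it, and multiply the second derivative by $\tau$. This gives

$$\nabla^2L\,\tau+\mu'\nabla\Phi=0,\qquad \mu'\Phi''=\nabla^3L[\tau,\tau,\tau]+3\mu'\nabla^2\Phi[\tau,\tau].$$

Since $f''=-\mu\Phi''$ at the fold, degeneracy makes the last right-hand side vanish. Together with $\nabla L=0$, we obtain $2n+1$ independent affine conditions. The variables $(x,\mu,\mu',\tau)$ have dimension $2n$, so we again have a null set.

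*Density of (G3).* Take a point on the orbit leaving a switching point. Choose coordinates $(t,y_1,\dots,y_{n-1})$ around it in which $X=\partial_t$ and the orbit is $\{y=0\}$. Replace $f$ by

$$f+\chi\sum_ja_jy_j,$$

where $\chi\ge0$ is a bump function at the chosen point. For small $a$, the central set does not change. Since $f$ decreases along orbits, the support can be taken so small that the perturbation affects neither the orbit before the coordinate box nor nearby orbits after it.

The derivative of the exit position at $a=0$ is

$$\frac{\partial y_i}{\partial a_j}=-\int\frac{\chi}{|\nabla f|}\,(P_f\nabla y_i)\cdot(P_f\nabla y_j)\,dt.$$

The vectors $\nabla y_j$ form a basis of $X^\perp$. This space does not contain $n_f$, because $n_f\cdot X<0$. So the vectors $P_f\nabla y_j$ are independent, and the matrix is negative definite.

The exit positions therefore fill a neighborhood in the cross-section. By Lemma 5(iv), arbitrarily small values of $a$ send the orbit into $\mathcal B$. Treat the finitely many switching points in turn, using the openness argument to preserve those already treated. ∎

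## 7 The perturbed method

We now drop (A5) and the conditions (G1)–(G3). The central set may have arbitrary singularities.

**Theorem 5.** *Assume (A1)–(A4) and $0<\sigma\le\epsilon^2$. Let $Z_0$ be a set of strict saddles that is open and closed in $Z$. There are $r,C>0$ such that, for small $\epsilon$,*

$$\mathbb P\big(\operatorname{dist}(x^\sharp,Z_0)<r\big)\le C\epsilon\log^2(1/\sigma).$$

*If the points of $Z_0$ are nondegenerate, the bound improves to $C\epsilon\log(1/\sigma)$.*

*Proof.* By (9), Lemma 4 and compactness, we can choose $r$ so that there is no center within $3r$ of $Z_0$, and $\tilde C$ has a negative eigenvalue at every central point in that region. In the nondegenerate case we also arrange that $\tilde C$ is nonsingular there. Decrease $r$ so that Lemma 2 applies, and let $Q$ be its compact set.

We claim that there are $\eta,C_2>0$ with the following property, where $W=\lceil C_2\log(1/\sigma)\rceil$:

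> If a displacement is made from $x\in Q$, then with conditional probability at least $\frac12$ the trajectory reaches distance $\eta$ from $x$ in time less than $W$.

By compactness, it suffices to prove this for $x$ near a fixed $p\in Q$. If $p$ is not central, $f$ decreases at a fixed rate near $p$. The trajectory then leaves a small ball in bounded time.

If $p$ is central, the matrix $J=-PH(p)$ has a positive eigenvalue. Split $\mathbb R^n$ into its unstable and center-stable subspaces. In suitable norms, $e^J$ expands the first by at least $\ell_1$ and has norm at most $\ell_2$ on the second, where $1<\ell_2<\ell_1$.

Fix all later vectors $\xi_j$. Each step consists of the time-one flow followed by (3). On a sufficiently small ball around $p$, and for small $\epsilon$, it differs from $e^J$ by a map of arbitrarily small Lipschitz constant. Consider two points of the ball whose difference has an unstable component at least as large as its center-stable component. A step preserves this property and expands the unstable component by a fixed factor $\ell>1$.

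On each line parallel to a fixed unstable vector, the starting points that remain in the ball for $W-1$ steps therefore have diameter at most $C\ell^{-W}$. The current displacement is uniform in a ball of radius at least $c\sigma$. By Fubini's theorem, the probability of remaining is at most $C\ell^{-W}/\sigma$. This is at most $\frac12$ for large $C_2$, which proves the claim.

Decrease $\eta$ so that the closed $2\eta$-neighborhood of $Q$ lies in $\Omega_-$ and within $3r$ of $Z_0$. During an escape, the displacements contribute a distance of at most $\sigma W=o(1)$. Hence $\int|v|\,dt\ge\eta/2$. By (5) and the Cauchy–Schwarz inequality, the descent is at least

$$\theta=c/W.$$

In the nondegenerate case, central points in this neighborhood are isolated within their level sets, because $\tilde C$ is nonsingular. Lemma 3 then allows a constant $\theta>0$.

Start a time window of length $W$ at the first displacement from a point of $Q$. Start each further window at the first such displacement after the preceding window has ended. Let $\mathcal N$ be the number of windows. Each contains an escape with conditional probability at least $\frac12$, and by (6) at most $C/\theta$ of them do. Thus

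$$\mathbb E\mathcal N\le2C/\theta.$$

If $\operatorname{dist}(x^\sharp,Z_0)<r$, Lemma 2 gives $\mathcal N\ge c/(\epsilon W)$. By Markov's inequality, this event has probability at most $C\epsilon W/\theta$. The two choices of $\theta$ give the two bounds. ∎

**Corollary 1.** *Assume (A1)–(A4), let all points of $Z$ be nondegenerate, and let $0<\sigma\le\epsilon^2$. With probability at least $1-C\epsilon\log(1/\sigma)$, the end point lies within $C\epsilon$ of a strict local minimizer and has the same active set.*

*A rule $\sigma=\sigma(\epsilon)$ makes the probability of this event tend to one for every such problem and every initial point if and only if*

$$\epsilon\log(1/\sigma(\epsilon))\to0.$$

*Proof.* The set $Z$ is finite. Lemma 1 places $x^\sharp$ near one of its points, Theorem 5 bounds the probability that this point is a saddle, and Theorem 2 applies otherwise. This also proves sufficiency of the condition.

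If the condition fails, then $\sigma\le e^{-\kappa/\epsilon}$ along a sequence $\epsilon\to0$, for some $\kappa>0$. Theorem 1 gives a problem on which, along this sequence, the end points converge to the saddle for every realization. ∎

*Remark 3.* By the argument for (G1) in Theorem 4, almost every small linear perturbation of $f$ near $K$ makes all KKT points nondegenerate. Corollary 1 thus applies to an arbitrarily small perturbation of any problem satisfying (A1)–(A4). The choice $\sigma=\epsilon^2$ is sufficient, and so is the much smaller $\sigma=\exp(-\epsilon^{-1/2})$.

## 8 Conclusion

The gradient descent akin method can follow a repelling central path all the way to the boundary, so second-order optimality is not automatic. Under (A5), this does not happen for generic objectives and initial points: the method switches paths at folds and ends at a strict local minimizer in the limit. For problems with nondegenerate KKT points, displacements larger than every exponential $e^{-\kappa/\epsilon}$ give the same type of end point with probability tending to one, whatever the geometry of the central paths.

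The results concern continuous time, and their constants depend on the problem. Corresponding statements for a step-size rule remain open, as does the removal of (A5) from Theorems 3 and 4.
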